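# SHARP WORST-CASE BOUNDS FOR ADDITIVE SCHWARZ ITERATIONS ON SEMIDEFINITE STENCIL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-level additive Schwarz method, with exact local solvers and arbitrary subdomains, is studied for symmetric positive semidefinite matrices whose proper principal submatrices are nonsingular. Suppose that the matrix couples only neighboring points of a $d$-dimensional lattice, that its effective condition number is $\kappa$, and that each unknown lies in at most $m$ subdomains. It is shown that the largest eigenvalue of the preconditioned matrix is $O(m\kappa^{d/(d+4)})$. On sufficiently large grids, this order is attained by five-point matrices when $m\ge2$, and by seven-point matrices for every $m$. For such fixed $m$, the preconditioner can raise the condition number to order $\kappa^{4/3}$ and $\kappa^{10/7}$, respectively, and no further.

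**Key words.** additive Schwarz, block Jacobi, semidefinite systems, damping, condition number, overlap, comparison theorems, treewidth

**AMS subject classifications.** 65F10, 65F35, 65N55, 05C50

## 1. Introduction.

The additive Schwarz method can be defined from a matrix and a family of index sets alone, without reference to a differential equation. Nabben and Szyld [10] analyzed it in this generality for symmetric positive semidefinite matrices with nonsingular proper principal submatrices. They proved that the iteration with $p$ subdomains converges for damping parameters $0<\theta<2/p$. Under further restrictions on $\theta$, they also proved that more overlap and larger blocks do not slow it down.

The exact condition for convergence is $0<\theta<2/\lambda$, where $\lambda$ is the largest eigenvalue of the preconditioned matrix. The classical estimate is $\lambda\le q$, where $q$ colors suffice to distinguish coupled subdomains [5], [10], [13]. If the matrix is assembled from semidefinite element matrices of order at most $s$, and each unknown lies in at most $m$ subdomains, then $\lambda\le ms$ for subdomains of any shape. Krzysik, Southworth, and Al Daas [7] recently gave a bound of this type in terms of the rows of a Gram factor. A sparse semidefinite matrix, however, need not be a sum of small semidefinite pieces [1].

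For a definite matrix with condition number $\kappa$ one always has $\lambda\le m\kappa$, so the preconditioned condition number is at most $m\kappa^2$. Jambulapati, Li, Musco, Sidford, and Tian [6] showed with dense matrices that point Jacobi can in fact square the condition number. By a theorem of van der Sluis [14], point Jacobi loses only a constant factor if the rows have boundedly many nonzeros. The block version of that theorem [4] depends on the number of blocks. We are not aware of earlier sharp bounds for sparse matrices with arbitrary subdomains.

In this paper we determine the worst case for the standard stencils. Consider matrices in the class of [10] on a grid of side $n$, with effective condition number at most $\kappa$. For the five-point stencil ($d=2$) with $m\ge2$, and for the seven-point stencil ($d=3$) with $m\ge1$, we prove that

$$
\sup\lambda\asymp m\,\min\{n^{d/2},\ \kappa^{d/(d+4)}\}
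\tag{1.1}
$$

once $n$ and $\kappa$ exceed an absolute constant. The worst preconditioned condition number is of order $\kappa$ times this quantity. The upper bound is proved in section 3, the examples are built in sections 4–6, and the two are combined in section 7.

The examples mark the limits of the results in [10]. The restriction $\theta<2/p$ is sharp up to a factor of three even for five-point matrices with $m=2$. When each method is optimally damped, adding overlap can slow the iteration by a factor of order $\kappa^{1/3}$ in two dimensions. In three dimensions, block Jacobi can be slower than point Jacobi by a factor of order $\kappa^{3/7}$. The examples use long, thin subdomains and have no splitting into semidefinite elements of bounded order. They therefore concern the algebraic theory, and not standard finite element problems.

We also show that the optimal exponent of $\kappa$ in the bound for $\lambda$ is $1/2$ in all dimensions $d\ge4$ (section 7). Finally, for fixed $m\ge2$, one damping parameter serves a whole class of sparsity graphs if and only if the class has bounded treewidth (section 8).

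## 2. Notation and auxiliary results.

Let $G$ be a graph with $N\ge2$ vertices. A symmetric matrix $A=(a_{xy})$, or its quadratic form, *has pattern* $G$ if $a_{xy}=0$ for distinct nonadjacent $x,y$. The nearest-neighbor grid on $\{1,\dots,n\}^d$ is denoted by $G_{d,n}$.

We call $A$ *admissible* if $A\succeq O$ and its proper principal submatrices are nonsingular. Its null space then has dimension at most one. We write $\langle u,w\rangle_A=u^TAw$ and $\|u\|_A^2=\langle u,u\rangle_A$. Norms without a subscript are Euclidean or spectral. For a nonzero matrix $X$ with nonnegative eigenvalues, $\kappa(X)$ is the ratio of the largest eigenvalue to the smallest positive one.

The subdomains $S_1,\dots,S_p$ are nonempty proper subsets that cover the vertices, and they need not be distinct. They have *multiplicity at most* $m$ if no vertex lies in more than $m$ of them. Let $R_i$ be the Boolean restriction to $S_i$, and put

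$$
A_i=R_iAR_i^T,\qquad M_{AS}^{-1}=\sum_{i=1}^pR_i^TA_i^{-1}R_i,\qquad B=M_{AS}^{-1}A,\qquad\lambda=\lambda_{\max}(B).
$$

Since $M_{AS}^{-1}\succ O$, the matrix $B$ is similar to a symmetric semidefinite matrix. Hence, for $\theta>0$, the iteration matrix $I-\theta B$ is convergent exactly when $\theta<2/\lambda$. Its convergence factor $\gamma$ is the largest modulus of an eigenvalue other than one. For the optimal $\theta$,

$$
1-\gamma=\frac{2}{\kappa(B)+1}.
\tag{2.1}
$$

For vectors $v_i$ supported in $S_i$, we use throughout the abbreviations

$$
v=\sum_iv_i,\qquad E=\sum_i\|v_i\|_A^2,\qquad Z=\sum_i\|v_i\|^2.
$$

**Lemma 2.1.** *Let $A$ be admissible, and let the subdomains have multiplicity at most $m$.*

(a) *$\lambda$ is the maximum of $\|v\|_A^2/E$ over all $(v_i)\ne0$.*

(b) *$\kappa(B)\le\lambda\,\kappa(A)$.*

(c) *Let $\|A\|=1$ and $F\ge0$. If $\|v\|_A^2\le FE$ whenever $Z\le2\kappa(A)E$, then $\lambda\le F+2m$.*

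*Proof.* The matrices $X_i=A^{1/2}R_i^TA_i^{-1/2}$ have orthonormal columns. With $X=[X_1,\dots,X_p]$, the eigenvalues of $B$ are those of $A^{1/2}M_{AS}^{-1}A^{1/2}=XX^T$. Substituting $v_i=R_i^TA_i^{-1/2}y_i$ in $\|Xy\|^2/\|y\|^2$ gives (a).

Since $M_{AS}^{-1}\succeq I/\|A\|$, we have $XX^T\succeq A/\|A\|$. These two matrices have the same null space, and (b) follows.

For (c), let $z$ be a unit null vector of $A$, or $z=0$ if $A$ is definite. Fewer than $2m$ indices satisfy $\|R_iz\|^2>1/2$. For every other index,

$$
\kappa(A)\|v_i\|_A^2\ge\|v_i\|^2-(z^Tv_i)^2\ge\tfrac12\|v_i\|^2.
$$

The argument for (a) then shows that the sum of $X_iX_i^T$ over these other indices has norm at most $F$. Each omitted term has norm one. ∎

The next lemma turns a definite example into a singular admissible one, and gives $B$ a small positive eigenvalue. Producing the two ends of the spectrum in separate blocks is a device also used in [6].

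**Lemma 2.2.** *Let $G$ be connected, and let $U$ be a vertex set whose complement contains two disjoint edges. Let $A_0$ have as its pattern the subgraph induced on $U$, with $\delta I\preceq A_0\preceq bI$, where $0<\delta\le1$ and $b\ge2$. Let $\lambda_0$ be the value of $\lambda$ for $A_0$ and some subdomains covering $U$. Add the vertices outside $U$ as singleton subdomains. Then there is a singular admissible $A$ with pattern $G$ such that*

$$
\kappa(A)\le2b/\delta,\qquad\lambda\ge\lambda_0/2,\qquad\kappa(B)\ge\lambda_0/(2\delta).
$$

*Proof.* Using the two edges, form

$$
A_*=A_0\oplus\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\oplus\begin{bmatrix}1&\delta-1\\\delta-1&1\end{bmatrix}\oplus I.
$$

Zero is a simple eigenvalue of $A_*$, and the others lie in $[\delta,b]$. The local matrices are definite. The preconditioned matrix has a simple zero eigenvalue, and it has $\lambda_0$ and $\delta$ among its eigenvalues. By continuity, it suffices to find matrices $A'$ with pattern $G$, arbitrarily close to $A_*$, for which $A=A'-\lambda_{\min}(A')I$ is admissible.

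Let $\pi$ be the characteristic polynomial of $A'$, and let $\pi_x$ be that of $A'$ with row and column $x$ deleted. By interlacing, it suffices that the resultant of $\pi$ and $\pi_x$ be nonzero for every $x$. These resultants are polynomials in the free entries, so we need only one matrix with pattern $G$ at which none vanishes.

Take a diagonal matrix with distinct entries and add $t$ times the adjacency matrix of a spanning tree. For small $t\neq0$ the eigenvalues are simple. Entry $x$ of the eigenvector near the $y$th coordinate vector has a nonzero leading term of order $t^{\ell}$, where $\ell$ is the distance from $x$ to $y$ in the tree. Thus every eigenpair $(\mu,z)$ with $\|z\|=1$ satisfies $\pi_x(\mu)=z_x^2\pi'(\mu)\ne0$. ∎

## 3. Upper bounds for the largest eigenvalue.

We start with three bounds that do not use the lattice structure.

**Proposition 3.1.** *Let $A$ be admissible with pattern $G$, let $G$ have maximum degree $\Delta$, and let the multiplicity be at most $m$. Then*

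$$
\lambda\le m\sqrt{(\Delta+1)N}\qquad\text{and}\qquad\lambda\le m\sqrt{2(\Delta+1)\kappa(A)}+2m.
$$

*If $G$ is planar and $m=1$, then $\lambda\le4$.*

*Proof.* At most $m^2(\Delta+1)N$ ordered pairs $(i,j)$ have $\langle v_i,v_j\rangle_A\ne0$. The Cauchy–Schwarz inequality over these pairs gives the first bound.

For the second, let $\|A\|=1$. Let $w_j$ equal $v$ on $S_j$ and its neighbors, and zero elsewhere. Then $\sum_j\|w_j\|^2\le m(\Delta+1)\|v\|^2\le m^2(\Delta+1)Z$. Hence

$$
\|v\|_A^2=\sum_j\langle v_j,w_j\rangle_A\le m\sqrt{(\Delta+1)EZ},
$$

and Lemma 2.1(c) applies.

For the third, split each subdomain into its connected components, which does not change $M_{AS}^{-1}$. Contracting the components gives a planar graph, and this graph can be colored with four colors [11]. Vectors on different components of one color are $A$-orthogonal, so $\|v\|_A^2\le4E$. ∎

On a lattice we localize to cubes of side $2L$, in which the first bound of Proposition 3.1 is of order $mL^{d/2}$. Applying that bound directly to the localized vectors would multiply the localization error by the same factor. The following proof avoids this loss by localizing repeatedly.

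**Theorem 3.2.** *Let $A$ be admissible and indexed by a finite subset of $\mathbb Z^d$, with $a_{xy}=0$ whenever $\|x-y\|_\infty>1$. If the multiplicity is at most $m$, then*

$$
\lambda\le C_d\,m\,\kappa(A)^{d/(d+4)},
$$

*where $C_d$ depends only on $d$.*

*Proof.* In this proof $C$ denotes constants depending only on $d$. Let $\|A\|=1$, so that $|a_{xy}|\le1$. We show that, for every real $L\ge1$,

$$
\|v\|_A^2\le Cm\,(L^{d/2}E+L^{-2}Z).
\tag{3.1}
$$

The theorem then follows from Lemma 2.1(c) with $L=\kappa(A)^{2/(d+4)}$.

(1) *Localization.* Let $\chi(t)=\cos(\pi t/2)$ for $|t|<1$, and $\chi(t)=0$ otherwise. For $\alpha\in\mathbb Z^d$ put

$$
\chi_\alpha(x)=\prod_{s=1}^d\chi(x_s/L-\alpha_s).
$$

Then $\sum_\alpha\chi_\alpha^2=1$. The set $Q_\alpha$ of lattice points where $\chi_\alpha\ne0$ has at most $(3L)^d$ elements, and each point lies in at most $2^d$ of these sets.

For any function $\phi$, acting by pointwise multiplication,

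$$
\begin{aligned}
\langle\phi u,\phi w\rangle_A={}&\tfrac12\langle\phi^2u,w\rangle_A+\tfrac12\langle u,\phi^2w\rangle_A\\
&-\tfrac12\sum_{x,y}a_{xy}(\phi(x)-\phi(y))^2u(x)w(y).
\end{aligned}
\tag{3.2}
$$

This is a discrete form of the IMS localization formula [3].

Let $\sigma(x)=\sum_i|v_i(x)|$, so that $\|\sigma\|^2\le mZ$, and let $\phi_{k,\alpha}=\chi_\alpha^{2^k}$ for $k\ge0$. Between coupled points, $\phi_{k,\alpha}$ changes by at most $C2^k/L$. Therefore

$$
\sum_\alpha\sum_{x,y}|a_{xy}|(\phi_{k,\alpha}(x)-\phi_{k,\alpha}(y))^2\sigma(x)\sigma(y)\le4^k\eta,
\qquad\eta:=CmL^{-2}Z.
\tag{3.3}
$$

Taking $k=0$ and $u=w=v$ gives

$$
\|v\|_A^2\le\sum_\alpha\|\chi_\alpha v\|_A^2+\eta.
\tag{3.4}
$$

(2) *Two classes of subdomains in each cube.* Call $i$ and $j$, possibly equal, *partners in* $Q_\alpha$ if there are $x\in S_i\cap Q_\alpha$ and $y\in S_j\cap Q_\alpha$ with $\|x-y\|_\infty\le1$. There are at most $D^2$ ordered pairs of partners, where $D=m(9L)^{d/2}$.

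Call $i$ *heavy* in $Q_\alpha$ if it has more than $D$ partners, and *light* otherwise. There are fewer than $D$ heavy indices. Let $\Gamma_\alpha$ consist of the pairs of partners that are both heavy or both light. For each $i$, at most $D$ indices $j$ then satisfy $(i,j)\in\Gamma_\alpha$.

Let $\mathcal H$ be the set of families $(H^\alpha)$ of symmetric $p\times p$ matrices with entries in $[-1,1]$, where $H^\alpha$ vanishes outside $\Gamma_\alpha$. Define

$$
\beta_k=\max_{(H^\alpha)\in\mathcal H}\ \sum_\alpha\sum_{i,j}H^\alpha_{ij}\langle\phi_{k,\alpha}v_i,\phi_{k,\alpha}v_j\rangle_A.
$$

Since $0\le\phi_{k,\alpha}\le1$, we have $0\le\beta_k\le CmZ$ for all $k$. Splitting each $\chi_\alpha v$ into its heavy and light parts in (3.4) gives

$$
\|v\|_A^2\le2\beta_0+\eta.
\tag{3.5}
$$

(3) *A recursion for $\beta_k$.* Let $(H^\alpha)$ attain $\beta_k$, and put

$$
w_{j,\alpha}=\phi_{k+1,\alpha}\sum_iH^\alpha_{ij}v_i,\qquad w_j=\sum_\alpha w_{j,\alpha}.
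$$

By (3.2), (3.3), and the symmetry of $H^\alpha$,

$$
\beta_k\le\sum_j\langle w_j,v_j\rangle_A+4^k\eta\le\Bigl(E\sum_j\|w_j\|_A^2\Bigr)^{1/2}+4^k\eta.
$$

Distinct cubes whose indices agree modulo 3 are not coupled by $A$. Hence

$$
\sum_j\|w_j\|_A^2\le3^d\sum_{\alpha,j}\|w_{j,\alpha}\|_A^2
=3^d\sum_\alpha\sum_{i,l}\bigl((H^\alpha)^2\bigr)_{il}\langle\phi_{k+1,\alpha}v_i,\phi_{k+1,\alpha}v_l\rangle_A.
$$

The entry $((H^\alpha)^2)_{il}$ has modulus at most $D$, and it vanishes if one index is heavy and the other light. The inner product vanishes unless $i$ and $l$ are partners. Thus only pairs in $\Gamma_\alpha$ contribute, and the right-hand side is at most $3^dD\beta_{k+1}$. It follows that

$$
\beta_k\le(3^dDE\beta_{k+1})^{1/2}+4^k\eta\le\tfrac18\beta_{k+1}+2\cdot3^dDE+4^k\eta.
$$

Since the $\beta_k$ are bounded, iterating yields $\beta_0\le\frac{16}{7}3^dDE+2\eta$. Together with (3.5), this proves (3.1). ∎

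## 4. Coupling the subdomains.

Our examples start from a semidefinite matrix with one null vector in each subdomain. We add one weak coupling for every pair of subdomains, in order to make these vectors strongly correlated in the energy inner product. Each coupling also acts on vectors outside the null space, and this can destroy semidefiniteness. We choose the coupling coefficients by a fixed point argument so that they compensate for this effect.

**Lemma 4.1.** *Let $K\succeq O$ have pattern $G$, with $\|K\|\le c$. Let $\rho,\nu\ge1$, and let $v_1,\dots,v_p$ be null vectors of $K$ with $\|v_i\|^2\le\nu$. Suppose that linear functionals $f_{ij}$, $1\le i,j\le p$, satisfy the following conditions:*

(i) *$f_{ij}(v_i)=1$, and $f_{ij}(v_l)=0$ for $l\ne i$;*

(ii) *$\sum_i\max_j(f_{ij}(u)-f_{ii}(u))^2\le\rho\,u^TKu$ for all $u$;*

(iii) *each form $f_{ij}f_{ji}$ has pattern $G$, and $\sum_{i,j}f_{ij}(u)^2\le c\|u\|^2$ for all $u$.*

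*Then there is a matrix $A_0$ with pattern $G$ such that*

$$
\frac{1}{8p\rho\nu}I\preceq A_0\preceq(2c+1)I,\qquad
\Bigl\|\sum_iv_i\Bigr\|_{A_0}^2\ge\frac p3\sum_i\|v_i\|_{A_0}^2.
$$

*Proof.* Put $\varepsilon=1/(8p\rho)$. For a symmetric $H$ with entries in $[0,2]$, consider the form

$$
a_H(u)=u^TKu+\varepsilon\sum_{i,j}H_{ij}f_{ij}(u)f_{ji}(u),
$$

which has pattern $G$. Write $\xi_i=f_{ii}(u)$, $\eta_{ij}=f_{ij}(u)-\xi_i$, and $w=K^{1/2}u$. Then

$$
a_H(u)=\|w\|^2+\varepsilon\xi^TH\xi+2\varepsilon\sum_j\xi_j\sum_iH_{ij}\eta_{ij}+\varepsilon\sum_{i,j}H_{ij}\eta_{ij}\eta_{ji}.
$$

By (ii), the last term has modulus at most $2\varepsilon p\rho\|w\|^2=\|w\|^2/4$.

Condition (ii) also gives $(\sum_iH_{ij}\eta_{ij})^2\le4p\rho\|w\|^2$. There is therefore a unique $g_j(H)$ in the range of $K$ such that

$$
\sum_iH_{ij}\eta_{ij}=g_j(H)^Tw\quad\text{for all }u.
$$

This vector depends linearly on $H$, and $\|g_j(H)\|^2\le4p\rho$. With $g=\sum_j\xi_jg_j(H)$ we obtain

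$$
a_H(u)\ge\tfrac12\|w\|^2+2\varepsilon g^Tw+\varepsilon\xi^TH\xi\ge\varepsilon\xi^TH\xi-2\varepsilon^2\|g\|^2.
\tag{4.1}
$$

The continuous map

$$
H\longmapsto\bigl(1+2\varepsilon\,g_i(H)^Tg_j(H)\bigr)_{i,j}
$$

sends the set of symmetric matrices with entries in $[0,2]$ into itself. By Brouwer's theorem it has a fixed point. For this $H$, (4.1) becomes

$$
a_H(u)\ge\varepsilon\Bigl(\sum_i\xi_i\Bigr)^2\ge0.
$$

In particular, (i) gives $a_H(\sum_iv_i)\ge\varepsilon p^2$ and $a_H(v_i)=\varepsilon H_{ii}\le2\varepsilon$.

Let $A_0$ be the matrix of $a_H(u)+(\varepsilon/\nu)\|u\|^2$. Then $A_0\succeq(\varepsilon/\nu)I$ and $\|v_i\|_{A_0}^2\le3\varepsilon$. The upper bound on $A_0$ follows from (iii). ∎

For a subgraph $S$, let $\mathcal E_S(u)$ be the sum of $(u(x)-u(y))^2$ over its edges. For a vertex set we use the induced subgraph.

**Corollary 4.2.** *Let $S_1,\dots,S_p$, $p\ge2$, be disjoint sets of at most $\nu$ vertices in a graph of maximum degree $\Delta$. Let $x_{ij}\in S_i$ be vertices such that $x_{ij}$ is adjacent to $x_{ji}$ for $i\ne j$. Suppose that, for some $\rho\ge1$,*

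$$
(u(x_{ij})-u(x_{ii}))^2\le\rho\,\mathcal E_{S_i}(u)\quad\text{for all }u,i,j.
\tag{4.2}
$$

*Then there is a matrix $A_0$, with the pattern of the subgraph induced on $\bigcup_iS_i$, such that $(8p\rho\nu)^{-1}I\preceq A_0\preceq(4\Delta+1)I$ and $\lambda\ge p/3$.*

*Proof.* Take $u^TKu=\sum_i\mathcal E_{S_i}(u)$, let $v_i$ be the indicator of $S_i$, and put $f_{ij}(u)=u(x_{ij})$. A vertex equals $x_{ij}$ for at most $\Delta+1$ pairs, so Lemma 4.1 applies with $c=2\Delta$. ∎

Condition (4.2) says that the effective resistance between $x_{ij}$ and $x_{ii}$ within $S_i$ is at most $\rho$.

## 5. Five-point matrices.

By Proposition 3.1, an example in the plane must use overlap. We let two subdomains cross by storing the sum of their values at a shared vertex. This is a linear version of the planar crossover for circuits; see, e.g., [9].

**Theorem 5.1.** *For every $p\ge2$ there are a matrix $A_0$ with pattern $G_{2,3p}$ and $p$ subdomains of multiplicity two such that*

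$$
\frac{1}{864p^3}I\preceq A_0\preceq bI\qquad\text{and}\qquad\lambda\ge\frac p3,
$$

*where $b$ is an absolute constant.*

*Proof.* Divide the grid into $3\times3$ patches $\Pi_{ij}$, where $i$ is the block row and $j$ the block column. Let $S_i$ be the union of block row $i$ and block column $i$.

Within a patch, denote the center by $\mathrm o$ and the midpoints of the west, east, south, and north sides by $\mathrm w,\mathrm e,\mathrm s,\mathrm n$. For $x\in\{\mathrm w,\mathrm e\}$ and $y\in\{\mathrm s,\mathrm n\}$, let $xy$ be the corner adjacent to both, and put $r_{xy}=u_{\mathrm o}-u_x-u_y$.

Let $u^TKu$ be the sum of the following squares:

- the squared difference along each edge inside a diagonal patch $\Pi_{ii}$;
- the squared difference along each edge joining side midpoints of two neighboring patches;
- in each off-diagonal patch, and for each of its four corners $xy$, the two squares $r_{xy}^2$ and $(u_{xy}-u_x+u_y)^2$.

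The products $u_xu_y$ cancel between the last two squares. Hence $K$ has the five-point pattern, and its norm is bounded by an absolute constant.

Let $v_i$ equal one on $\Pi_{ii}$ and zero outside $S_i$. For $j\ne i$, give it the values

$$
\begin{bmatrix}1&0&1\\1&1&1\\1&0&1\end{bmatrix}\ \text{on }\Pi_{ij},\qquad
\begin{bmatrix}-1&1&-1\\0&1&0\\-1&1&-1\end{bmatrix}\ \text{on }\Pi_{ji}.
$$

All the squares vanish at $v_i$, and $\|v_i\|^2\le\nu:=18p$.

Let $f_{ii}(u)$ be the value at the center of $\Pi_{ii}$. For $i<j$, use the values in $\Pi_{ij}$ to define

$$
f_{ij}(u)=u_{\mathrm w},\qquad f_{ji}(u)=u_{\mathrm o}-u_{\mathrm w}.
$$

Conditions (i) and (iii) of Lemma 4.1 hold, with $\sum_{i,j}f_{ij}(u)^2\le3\|u\|^2$.

For (ii), note that in an off-diagonal patch

$$
u_{\mathrm e}-u_{\mathrm w}=r_{\mathrm{ws}}-r_{\mathrm{es}},\qquad
u_{\mathrm n}-u_{\mathrm s}=r_{\mathrm{ws}}-r_{\mathrm{wn}},
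$$

$$
u_{\mathrm o}-u_{\mathrm w}=u_{\mathrm s}+r_{\mathrm{ws}}=u_{\mathrm n}+r_{\mathrm{wn}}.
$$

Telescope from the center of $\Pi_{ii}$, along block row $i$ if $j>i$ and along block column $i$ if $j<i$. This writes $f_{ij}-f_{ii}$ as a signed sum of at most $3p$ distinct linear forms whose squares occur in $K$. All of them involve only vertices of $S_i$. A square involves only vertices of $S_i$ for at most two indices $i$, so (ii) holds with $\rho=6p$. Lemmas 4.1 and 2.1(a) complete the proof. ∎

For these matrices convergence requires $\theta<6/p$. Thus the restriction $\theta<2/p$ of [10, Theorem 4.2] is sharp up to a factor of three, although the graph of the matrix is bipartite and each unknown lies in at most two subdomains.

## 6. Seven-point matrices.

In three dimensions, many disjoint connected sets can be pairwise adjacent; see [15] for complete minors of grids. To match Theorem 3.2 we also need to control their resistance. We construct $2k^3$ such sets, each with $O(k^3)$ vertices and resistance $O(k)$. A uniform planar mesh would lose a logarithmic factor, so we use meshes with several scales. All constants in this section are absolute.

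Let $k=4^r$ with $r\ge1$, and let $\Sigma=\{0,1,2,3\}^r$. The expansion

$$
z=\sum_{l=1}^r(4z'_l+z''_l)\,16^{l-1}
$$

identifies $z\in\{0,\dots,k^2-1\}$ with a pair $(z',z'')\in\Sigma\times\Sigma$.

Consider the rectangle of points $(y,z)$ with $1\le y\le2k^2$ and $0\le z<k^2$. *Row* $z$ is the path on which the second coordinate equals $z$. For $1\le l\le r$, put $t_l=2^{r-l+1}16^l$, which divides $2k^2$. A *rung of level $l$ belonging to row $z$* is a path $\{y\}\times J$, where

$$
y\equiv2^{r-l}(2z+1)\pmod{t_l}
$$

and $J$ is the interval of the form $[a16^l,(a+1)16^l)$, with $a$ an integer, that contains $z$.

The power of two dividing $y$ determines $l$, and then $y$ determines $z$ modulo $16^l$. Hence all rungs are disjoint, and each belongs to just one row. The rungs belonging to one row contain $\sum_l2k^2\,16^l/t_l<2k^2$ points.

For $c\in\Sigma$, the *ladder of the first kind* with label $c$ is the graph formed by the $k$ rows with $z'=c$ and their rungs. The *ladder of the second kind* uses the rows with $z''=c$. A ladder is connected and has at most $4k^3$ points.

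**Lemma 6.1.** *If $q_1$ and $q_2$ lie on rows of a ladder $T$, then $(u(q_1)-u(q_2))^2\le Ck\,\mathcal E_T(u)$ for every $u$.*

*Proof.* We use the method of random paths [8], and treat the first kind, the second being analogous. Start at $q_1$, on row $z_0$. In stage $l=1,\dots,r$, move along row $z_{l-1}$ to a nearest rung of level $l$ belonging to it. Then move along this rung to the row $z_l$ obtained by replacing the digit $z''_l$ with an independent uniform one. In a final stage, move along row $z_r$ to $y=1$. The endpoint is uniform among the $k$ row ends, whatever the starting point.

The row $z_{l-1}$ is uniform among $4^{l-1}$ values. An edge is used in stage $l$ only if it lies on that row or on one of its rungs. Its probability $\pi_e$ of being used in this stage is therefore at most $4^{1-l}$. The stage uses at most $2t_l$ edges, each once, so

$$
\sum_e\pi_e^2\le4^{1-l}\cdot2t_l=2^{r+l+4}.
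$$

For the final stage, the corresponding sum is at most $2k^2/k=2k$.

By the Cauchy–Schwarz inequality, the expected change of $u$ in a stage has modulus at most $(\sum_e\pi_e^2)^{1/2}\mathcal E_T(u)^{1/2}$. Thus $u(q_1)$ differs from the mean of $u$ over the row ends by at most

$$
\Bigl(\sum_{l=1}^r2^{(r+l+4)/2}+\sqrt{2k}\Bigr)\mathcal E_T(u)^{1/2}\le C\sqrt{k\,\mathcal E_T(u)}.
$$

The same holds for $q_2$. ∎

**Theorem 6.2.** *Let $k=4^r$ with $r\ge1$, and let $p=2k^3$. There are $p$ disjoint vertex sets in $G_{3,12k^2}$ and a seven-point matrix $A_0$ on their union such that, with these sets as subdomains,*

$$
\frac{1}{Ck^7}I\preceq A_0\preceq25I\qquad\text{and}\qquad\lambda\ge\frac p3.
$$

*Proof.* We first construct intersecting graphs in the box $\{1,\dots,2k^2\}^2\times\{0,\dots,k^2-1\}$, with coordinates $(x,y,z)$. For $i=(a,c)\in\{1,\dots,2k^2\}\times\Sigma$, let $T_i$ be the union of two ladders with label $c$. One is of the first kind and lies in the plane $x=a$. The other is of the second kind and lies in the plane $y=a$, with its rows in the $x$-direction.

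Let $i=(a,c)$ and $j=(\tilde a,\tilde c)$. The point $(a,\tilde a,z)$ with $(z',z'')=(c,\tilde c)$ lies on a row of the first ladder of $T_i$ and on a row of the second ladder of $T_j$. Thus any two of these graphs share a row point. The case $i=j$ shows that Lemma 6.1 holds, with a larger constant, for any two row points of $T_i$.

Say that a point has type 1, 2, 3, or 4 in $T_i$ if it lies on a row of the first ladder, a rung of the first ladder, a row of the second, or a rung of the second, respectively. A point may have several types, but it has a given type for at most one $i$. The ends of each edge of $T_i$ have a type in common.

We now separate the graphs. Replace each point of the box by a cube $\{1,\dots,6\}^3$. In such a cube, for $t=1,\dots,4$, let $W_t$ be the union of the five lines

$$
(*,t,t),\quad(t,*,t),\quad(t,t,*),\quad(t,*,5),\quad(*,t,6),
$$

where $*$ runs from 1 to 6. These four sets are connected and disjoint. They are pairwise adjacent, since $(t,s,5)\in W_t$ and $(t,s,6)\in W_s$. Each $W_t$ is also adjacent to its copies in the neighboring cubes.

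Let $S_i$ be the union of the copies of $W_t$ over all $t$ and all points of type $t$ in $T_i$. The sets $S_i$ are disjoint, and each has at most $\nu=Ck^3$ vertices. For $i<j$, choose adjacent vertices $x_{ij}\in S_i$ and $x_{ji}\in S_j$ in the cube of a common row point. Choose $x_{ii}\in S_i$ in the cube of any row point of $T_i$.

It remains to verify (4.2). Pick one representative vertex of $S_i$ in each cube that it meets. The part of $S_i$ in such a cube is connected, and so is its part in two cubes corresponding to an edge of $T_i$. The values of $u$ at the representatives therefore define a function on $T_i$ with energy at most $C\mathcal E_{S_i}(u)$. Each $x_{ij}$ is joined within $S_i$ to the representative of its cube by a path of bounded length. Hence (4.2) holds with $\rho=Ck$, and Corollary 4.2 applies with $p\rho\nu=O(k^7)$. ∎

## 7. Worst-case damping and convergence rates.

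We can now prove (1.1). The notation $\asymp$ means that the ratio of the two sides lies between positive absolute constants.

**Theorem 7.1.** *Let $d=2$ and $m\ge2$, or let $d=3$ and $m\ge1$. Let $n$ and $\kappa$ exceed a suitable absolute constant. Over all admissible $A$ with pattern $G_{d,n}$ and $\kappa(A)\le\kappa$, and all families of subdomains of multiplicity at most $m$,*

$$
\sup\lambda\asymp m\min\{n^{d/2},\kappa^{d/(d+4)}\},\qquad
\sup\kappa(B)\asymp m\kappa\min\{n^{d/2},\kappa^{d/(d+4)}\}.
$$

*The same holds if only singular matrices are allowed.*

*Proof.* The upper bounds follow from Proposition 3.1, Theorem 3.2, and Lemma 2.1(b).

For the lower bounds, let $b\ge25$ be an absolute bound for $\|A_0\|$ in Theorems 5.1 and 6.2, and put $\delta=2b/\kappa$. If $d=2$, take the largest $p$ with $3p<n$ and $864p^3\le1/\delta$. If $d=3$, take the largest $k=4^r$ with $12k^2<n$ and $Ck^7\le1/\delta$, where $C$ is as in Theorem 6.2, and put $p=2k^3$. In both cases

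$$
p\asymp\min\{n^{d/2},\kappa^{d/(d+4)}\},\qquad\delta I\preceq A_0\preceq bI,
$$

and a full grid line is left unused.

List each subdomain $\lfloor m/2\rfloor$ times if $d=2$, and $m$ times if $d=3$. The multiplicity is at most $m$, and the largest eigenvalue is at least $mp/9$. Now apply Lemma 2.2. ∎

No subdomain is repeated in the basic cases $(d,m)=(2,2)$ and $(3,1)$. In the excluded case $(d,m)=(2,1)$, Proposition 3.1 gives $\lambda\le4$, and hence $\kappa(B)\le4\kappa(A)$.

Theorems 7.2 and 8.1 of [10] compare methods at prescribed damping parameters of size at most $1/p$. The next result shows that neither comparison extends to optimal damping, even up to a constant factor and even for these stencils.

**Corollary 7.2.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $\kappa$, with each method optimally damped.*

(a) *There are a singular admissible five-point matrix with $\kappa(A)\le\kappa$, a partition, and an enlargement of its sets with multiplicity two, such that $1-\gamma\ge c/\kappa$ for the partition and $1-\gamma\le C\kappa^{-4/3}$ for the enlargement.*

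(b) *There are a singular admissible seven-point matrix with $\kappa(A)\le\kappa$ and a partition such that $1-\gamma\ge c/\kappa$ for point Jacobi and $1-\gamma\le C\kappa^{-10/7}$ for block Jacobi.*

*Proof.* Use the examples in Theorem 7.1 with $n$ large. In (a), the partition consists of the block rows from Theorem 5.1 and the remaining singletons, so it has $\lambda\le4$. In (b), point Jacobi has $\lambda\le2$ because the grid is bipartite. The claims follow from Lemma 2.1(b) and (2.1). ∎

The exponent $d/(d+4)$ reaches $1/2$ at $d=4$. From that dimension on, the exponent in Proposition 3.1 is the optimal one.

**Theorem 7.3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $\kappa$, there are singular admissible matrices with $\kappa(A)\le\kappa$, and nonoverlapping subdomains, such that*

(a) *$\lambda\ge c\sqrt{\kappa/\log\kappa}$, the pattern being a grid of any prescribed dimension $d\ge4$;*

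(b) *$\lambda\ge c\sqrt\kappa$ and $\kappa(B)\ge c\kappa^{3/2}$, the pattern being a graph of maximum degree at most seven.*

*Proof.* Effective resistances in a grid of side $k\ge2$ are $O(\log k)$ in two dimensions and $O(1)$ in three [2]. (The statement for grids follows from the periodic one by reflection.)

For (a), work in $\{0,\dots,2k-1\}^4$. For $i=(a,b)\in\{0,\dots,k-1\}^2$, let

$$
S_i=\{(2a,2b,z,w):z,w\text{ not both odd}\}\ \cup\ \{(x,y,2a+1,2b+1):x,y\text{ arbitrary}\}.
$$

These sets are disjoint. For $j=(\tilde a,\tilde b)$, the vertex $(2a,2b,2\tilde a,2\tilde b+1)$ of $S_i$ is adjacent to the vertex $(2a,2b,2\tilde a+1,2\tilde b+1)$ of $S_j$. When $i=j$, this edge joins the two parts of $S_i$. One part is a square grid, and the other is a subdivided square grid with pendant vertices. Thus Corollary 4.2 applies with $p=k^2$, $\nu=8p$, and $\rho=O(\log p)$.

For (b), take $p=k^3$ disjoint copies of $G_{3,k}$. Label the vertices of the $i$th copy $x_{i1},\dots,x_{ip}$, and join $x_{ij}$ to $x_{ji}$ for $i\ne j$. Corollary 4.2 applies with $\nu=p$ and $\rho=O(1)$.

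Embed the first example in a larger $d$-dimensional grid, and attach a path of four vertices to $x_{11}$ in the second. Then choose $k$ as large as $\kappa$ permits and apply Lemma 2.2, as in Theorem 7.1. ∎

## 8. Varying the graph.

We finally drop the restriction on $\kappa(A)$. Let $\Lambda_m(G)$ be the supremum of $\lambda$ over all admissible matrices with pattern $G$ and all families of subdomains of multiplicity at most $m$.

The treewidth $\tau(G)$ is the least $\tau$ such that $G$ is a subgraph of a chordal graph whose cliques have at most $\tau+1$ vertices. We use two forms of the grid theorem [12]. For every $g$, all graphs of sufficiently large treewidth contain $G_{2,g}$ as a minor. For planar graphs, treewidth at least $6g$ suffices.

**Theorem 8.1.** *Let $m\ge2$. Then $\Lambda_m$ is bounded on a class of graphs if and only if the class has bounded treewidth. For planar graphs, $\Lambda_m(G)\asymp m(\tau(G)+1)$.*

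*Proof.* A semidefinite matrix with a chordal pattern is a sum of semidefinite matrices supported on cliques [1]. A clique of at most $\tau+1$ vertices meets at most $m(\tau+1)$ subdomains. Applying the Cauchy–Schwarz inequality to each summand gives $\Lambda_m(G)\le m(\tau(G)+1)$.

Conversely, suppose that $G$ contains $G_{2,3p}$ as a minor, where $p\ge2$. Then $G$ has disjoint connected sets $W_x$, indexed by the grid vertices, with $W_x$ adjacent to $W_y$ for every grid edge $xy$. Take $A_0$ from Theorem 5.1. Place each diagonal entry at one vertex of the corresponding $W_x$, and each off-diagonal entry on one edge between $W_x$ and $W_y$. To the resulting form add

$$
t\Bigl(\sum_x\mathcal E_{W_x}(u)+\sum_{y\notin\bigcup_xW_x}u(y)^2\Bigr).
$$

The added term is semidefinite. It vanishes exactly on the vectors that are constant on each $W_x$ and zero elsewhere, and on these vectors the form agrees with that of $A_0$. The total form is therefore definite for large $t$.

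Replace each subdomain by the union of the corresponding sets $W_x$, list it $\lfloor m/2\rfloor$ times, and add the remaining vertices as singletons. Lemma 2.1(a) gives $\Lambda_m(G)\ge\lfloor m/2\rfloor p/3$. Since repeated singletons always give $\Lambda_m(G)\ge m$, both assertions follow from the grid theorem. ∎

## REFERENCES

[1] J. Agler, J. W. Helton, S. McCullough, and L. Rodman, *Positive semidefinite matrices with a given sparsity pattern*, Linear Algebra Appl., 107 (1988), pp. 101–149.

[2] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari, *The electrical resistance of a graph captures its commute and cover times*, Comput. Complexity, 6 (1996), pp. 312–340.

[3] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators, with Application to Quantum Mechanics and Global Geometry*, Springer-Verlag, Berlin, 1987.

[4] J. Demmel, *Nearly optimal block-Jacobi preconditioning*, SIAM J. Matrix Anal. Appl., 44 (2023), pp. 408–413.

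[5] W. Hackbusch, *Iterative Solution of Large Sparse Systems of Equations*, Springer-Verlag, New York, 1994.

[6] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, *Fast and near-optimal diagonal preconditioning*, preprint, arXiv:2008.01722.

[7] O. A. Krzysik, B. S. Southworth, and H. Al Daas, *Two-level convergence of algebraic multigrid with overlapping smoothers and spectral coarse grids*, preprint, arXiv:2606.18404, 2026.

[8] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, New York, 2016.

[9] W. F. McColl, *Planar crossovers*, IEEE Trans. Comput., C-30 (1981), pp. 223–225.

[10] R. Nabben and D. B. Szyld, *Schwarz iterations for symmetric positive semidefinite problems*, SIAM J. Matrix Anal. Appl., 29 (2006), pp. 98–116.

[11] N. Robertson, D. Sanders, P. Seymour, and R. Thomas, *The four-colour theorem*, J. Combin. Theory Ser. B, 70 (1997), pp. 2–44.

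[12] N. Robertson, P. Seymour, and R. Thomas, *Quickly excluding a planar graph*, J. Combin. Theory Ser. B, 62 (1994), pp. 323–348.

[13] A. Toselli and O. Widlund, *Domain Decomposition Methods—Algorithms and Theory*, Springer-Verlag, Berlin, 2005.

[14] A. van der Sluis, *Condition numbers and equilibration of matrices*, Numer. Math., 14 (1969), pp. 14–23.

[15] D. R. Wood, *Clique minors in Cartesian products of graphs*, New York J. Math., 17 (2011), pp. 627–682.
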